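# On the Integrality Ratio of Half-Integral Cycle Cut Points for the Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

We show that the largest integrality ratio of a half-integral cycle cut point of the Held-Karp relaxation for asymmetric TSP on at most $n$ vertices is $2-(\frac23+o(1))\ln\ln n/\ln n$. This class contains the points of Charikar, Goemans, and Karloff, so within it the superexponential size of their construction is unavoidable. The order $2-\Theta(\ln\ln n/\ln n)$ persists for half-integral points whose degree cuts have a bounded number of children.

*Key words:* asymmetric traveling salesman problem; Held-Karp relaxation; integrality ratio; half-integral point; cycle cut

## 1. Introduction.

An instance of the asymmetric traveling salesman problem (ATSP) consists of nonnegative costs $c_{ij}$, satisfying the triangle inequality, on the ordered pairs of a set $V$ of $n\ge3$ vertices. Let $ATSP(c)$ denote the minimum cost of a tour. The relaxation of Held and Karp [5] is

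$$\begin{aligned}\min\quad & c\cdot x\\ \text{subject to}\quad & x(\delta^+(S))\ge 1 &&\text{for all } \varnothing\ne S\subsetneq V,\\ & x(\delta^+(v))=x(\delta^-(v))=1 &&\text{for all } v\in V,\\ & x\ge 0.\end{aligned}$$

The *ratio* $\rho(x)$ of a feasible point is the supremum of $ATSP(c)/(c\cdot x)$ over all instances with $c\cdot x>0$. It bounds the integrality ratio of every instance for which $x$ is optimal.

Charikar et al. [2] constructed points whose ratio tends to 2. The same limit is reached by node-weighted instances (Boyd and Elliott-Magwood [1]) and by unweighted ones (Köhne et al. [8]). Svensson et al. [10] proved a constant upper bound, which has since been lowered (Traub and Vygen [11], Vygen [13]; see also Hajiaghayi and Yun [4]). Sosso et al. [9] computed the worst ratio of half-integral extreme points with up to 12 vertices.

Charikar et al. make two remarks about their construction. Its points are half-integral, and for such points 2 is best possible because $2x$ is itself a connected Eulerian multidigraph. Also, its size grows at least exponentially in $1/\eta$ when the ratio is $2-\eta$, whereas the classical symmetric examples approach $\frac43$ at linear size. We ask whether this growth is necessary. In other words, how much of the cost of $2x$ can always be saved on $n$ vertices? We know of no earlier asymptotic upper bound of this kind.

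We answer the question, with the exact leading constant, for the class in which the construction lies. Karlin et al. [7] organized the tight cuts of a half-integral point into a hierarchy of *cycle cuts* and *degree cuts*; see §2. A half-integral point without degree cuts is a *cycle cut point*. Jin et al. [6] introduced this class for the symmetric problem, where it contains the known worst examples, and proved the $\frac43$ conjecture for it.

We also treat arbitrary half-integral points, at a loss that is polynomial in the size of the largest degree cut. If degree cuts are unrestricted, our saving is only inverse polynomial in $n$. Whether exponential size is necessary for *all* half-integral points therefore remains open.

Our tours have the form $2x+z$, where $z$ is a random circulation with entries in $\{0,\pm1\}$ and slightly negative mean. We build $z$ from the top of the hierarchy down, while maintaining an invariant family of distributions. This framework is due to Jin et al. [6], and Lemma 3.4 adapts their invariant, in which the probability $\frac23$ already appears. In the directed setting the invariant alone saves nothing, since the circulation it produces has mean zero. We obtain a saving by biasing it at one random level, with levels measured by a variant of the Horton–Strahler number. A second process treats the few places that this bias must leave alone.

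Our main result is the following.

**Theorem 1.1.** *The largest ratio of a half-integral cycle cut point on at most $n$ vertices is*

$$2-\Big(\frac23+o(1)\Big)\frac{\ln\ln n}{\ln n}.$$

*Equivalently, as $\eta\to0$, the smallest such point with ratio at least $2-\eta$ has $(1/\eta)^{(2/3+o(1))/\eta}$ vertices.*

The lower bound on the ratio needs only a small modification of the instances in [2]. The substance is the upper bound, which comes from the next theorem.

**Theorem 1.2.** *Let $x$ be a half-integral feasible point on $n$ vertices, and let $q\ge2$ and $k\ge1$ be integers with $n\le q^{k+1}$.*

(i) *If $x$ is a cycle cut point, then $\displaystyle\rho(x)\le 2-\frac{2}{3k+24q}$.*

(ii) *If no degree cut of $x$ has more than $m\ge1$ children, then $\displaystyle\rho(x)\le 2-\frac{1}{60m^2(k+q+m)}$.*

## 2. Definitions.

Fix a half-integral feasible point $x$, and let $G$ be the multidigraph with $2x_a$ copies of each arc $a$. Every vertex of $G$ has indegree and outdegree 2. Let $\delta(S)$ be the set of arcs with exactly one end in $S$. For $\varnothing\ne S\subsetneq V$, its size is even and at least 4.

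Unless we say "directed," paths, cycles, trees, and connectivity refer to the underlying undirected graph. We regard vectors on the arcs as flows, so that the value $-1$ is a unit traveling against its arc. An oriented cycle is identified with its $\{0,\pm1\}$ flow. We write $\mathbf 1$ for the all-ones vector.

**Definition 2.1** (Karlin et al. [7], Jin et al. [6]). Fix a root $v_0$. A set $S\subseteq V\setminus\{v_0\}$ is *tight* if $|\delta(S)|=4$. It is *critical* if it is tight and every tight set contains it, is contained in it, or is disjoint from it. Under inclusion, the critical sets form a tree, the *hierarchy*. Its *top* is $V\setminus\{v_0\}$ and its leaves are the singletons.

For a critical set $S$ with $|S|\ge2$, let $\Gamma_S$ be $G[S]$ with every child of $S$ contracted. The arcs of $\Gamma_S$ are the *inner arcs* of $S$. Let $\Gamma_S^+$ be $G$ with the children of $S$ and the set $V\setminus S$ contracted. The set $S$ is a *cycle cut* if $\Gamma_S^+$ is a cycle with every edge doubled, and a *degree cut* otherwise.

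We use the following standard fact (see [6, §§2.1–2.2]).

$(\ast)$ *If $S$ is a degree cut, then every cut of $\Gamma_S^+$ with at least two vertices on each side has at least six arcs.*

In particular, $\Gamma_S^+$ is then simple and 4-regular. Hence $S$ has at least four children, each incident with at most one arc of $\delta(S)$.

The children of a cycle cut $S$ form a sequence $S_1,\dots,S_p$ with $p\ge2$. There are pairs of arcs $L_0,\dots,L_p$, called *links*, such that $\delta(S_i)=L_{i-1}\cup L_i$. The *end links* $L_0$ and $L_p$ partition $\delta(S)$, and the other links are *inner*. Each child has two entering and two leaving arcs. So either every link has one arc in each direction, in which case $S$ is *two-way*, or all arcs of all links point the same way.

If a child $S_i$ is a cycle cut, each of its own end links contains one arc of $L_{i-1}$ and one of $L_i$. Otherwise an end child of $S_i$, together with an adjacent sibling of $S_i$, would be a tight set showing that $S_i$ is not critical. At the other children, pair the arcs of $L_{i-1}$ with those of $L_i$ arbitrarily. These pairs chain together into two *rails*, each containing one arc of every link.

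**Definition 2.2.** Fix $q\ge2$. A singleton has *rank* 0. If the largest rank of a child of $S$ is $h$, then $S$ has rank $h+1$ when at least $q$ children have rank $h$, and rank $h$ otherwise. A child is *heavy* if it has the same rank as its parent. An inner link is *heavy* if it is incident with a heavy child, and *light* otherwise.

By induction $|S|\ge q^{\operatorname{rank}(S)}$, so in Theorem 1.2 all ranks are at most $k$. Every set has fewer than $q$ heavy children, and every cycle cut has fewer than $2q$ heavy links.

**Definition 2.3.** A *state* of a critical set $S$ is a vector in $\{0,\pm1\}^{\delta(S)}$ of one of two kinds. Either it is zero, and $S$ is *idle*, or it has exactly two nonzero entries, which carry one unit into $S$ and one out, and $S$ is *busy*. The state of an idle cycle cut also includes a label, *firm* or *loose*. A busy cycle cut is *grazed* if its nonzero arcs lie in the same end link, and *open* otherwise.

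To *split* a child that is a cycle cut means to replace its vertex by two vertices, each inheriting the arcs of one of its end links.

**Definition 2.4.** An *extension* of a state of $S$ assigns values to the inner arcs of $S$, and labels to its idle cycle cut children, so that every child has a state and the following condition holds. Split the loose children in $\Gamma_S$ and delete the nonzero arcs. Then either the resulting graph is connected, or $S$ is loose and the graph has two components, one incident with both arcs of $L_0$ and the other with both arcs of $L_p$.

Idle cycle cuts will be firm unless we declare them loose. Declaring any other kind of set loose has no effect.

**Lemma 2.1.** *Give the top a random state, and choose random extensions from the top down, obtaining a vector $z$ on the arcs of $G$. If $\mathbb E z=-\epsilon\mathbf 1$, then $\rho(x)\le2-2\epsilon$.*

*Proof.* The singletons and the top have states, so $z$ is a circulation. By induction from the leaves, the zero arcs inside a critical set that is not loose connect it. A loose set is either connected in this way or falls into two components, one for each end link.

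The root is incident with a zero arc, and with four if the top is loose. Hence the zero arcs connect $V$. Thus $\mathbf 1+z$ is the multiplicity vector of a connected spanning Eulerian multidigraph. Its expected cost is $(1-\epsilon)\,2c\cdot x$, and it can be shortcut to a tour. □

## 3. Cheap tours and their analysis.

We begin with two lemmas that are needed only for degree cuts. The first is a counting version, for edge connectivity, of Tutte's theorem [12] that peripheral cycles generate the cycle space, and it uses his rerouting argument. Call a cycle *removable* if deleting its edges leaves the graph connected.

**Lemma 3.1.** *In a simple 3-edge-connected graph $\Gamma$ on $d$ vertices, every oriented cycle is a sum of at most $d$ removable oriented cycles.*

*Proof.* Fix a vertex $w$. For a cycle $C$, let $R(C)$ be the vertex set of the component of $\Gamma-E(C)$ containing $w$, and put $\nu(C)=d-|R(C)|$. We show by induction on $\nu(C)$ that $\nu(C)+1$ removable cycles suffice. This is clear if $\nu(C)=0$.

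Otherwise let $R=R(C)$. Every edge leaving $R$ belongs to $C$, and each component of $C-R$ is a path accounting for two such edges. Each component of $\Gamma-R$ has at least three edges to $R$, so it contains two components of $C-R$. Hence $\Gamma-R$ contains a path $Q$ that joins different components of $C-R$ and has no inner vertex on $C$. Choose $Q$ to maximize the size of the vertex set $U$ of the component of $\Gamma-E(Q)$ containing $C$. Note that $R\subseteq U$.

We claim that $U=V(\Gamma)$. If not, the same counting gives a path $Q'$ in $\Gamma-U$ that joins different components of $Q-U$ and has no inner vertex on $Q$. Reroute $Q$ along $Q'$. This uses no new edge incident with $U$ and frees an edge leaving $U$, contradicting the choice of $Q$.

The ends of $Q$ divide $C$ into paths $A_1$ and $A_2$, both of which meet $R$. Orient the cycles $C_i=A_i\cup Q$ so that $C=C_1+C_2$. Then
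$$R(C_1)\supseteq R\cup V(A_2)\qquad\text{and}\qquad R(C_2)\supseteq R\cup V(A_1).$$
By the claim, every vertex reaches $C$ without using an edge of $C\cup Q$, so it lies in $R(C_1)\cup R(C_2)$. The ends of $Q$ lie in both sets but not in $R$. Therefore $\nu(C_1)+\nu(C_2)\le\nu(C)-2$, and the induction is complete. □

**Lemma 3.2.** *Let $S$ be a degree cut with $d$ children, and let $\Gamma=\Gamma_S$.*

(a) *$\Gamma$ has $2d-2$ arcs and is 3-edge-connected.*

(b) *If a child $Y$ is a cycle cut, then splitting $Y$ leaves $\Gamma$ connected. Moreover, some removable cycle $C_Y$ uses one arc from each end link of $Y$.*

(c) *For every arc $e$, the arcs of $\Gamma$ can be partitioned into two spanning trees so that $e$ is incident with a leaf of its tree.*

*Proof.* (a) The number of arcs follows from 4-regularity. If $X$ and $X'$ partition $V(\Gamma)$ into nonempty sets, then $(\ast)$ and $d\ge4$ give $|\delta(X)|+|\delta(X')|\ge10$ in $\Gamma_S^+$. The left side equals 4 plus twice the number of arcs between $X$ and $X'$.

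(b) Each half of $Y$ has one or two arcs in $\Gamma$. If the halves were in different components, then one component, with its half of $Y$ removed, would define a cut of $\Gamma$ with at most two arcs. So the split graph is connected.

A path between the halves is a cycle of $\Gamma$ with nonzero net flow through an end link of $Y$. In the decomposition of Lemma 3.1, one of the removable cycles also has nonzero net flow through that link.

(c) Let $v$ be an end of $e$, and let $N$ be the set of neighbors of $v$ along its other arcs, so that $|N|\in\{2,3\}$. Put $\Gamma'=\Gamma-v$. It suffices to partition the arcs of $\Gamma'$ into a spanning tree of $\Gamma'$ and a spanning tree of $\Gamma'/N$. We then add $e$ to the first and the other arcs at $v$ to the second.

The graph $\Gamma'$ has exactly the required number $(d-2)+(d-1-|N|)$ of arcs. By the matroid partition theorem (Edmonds and Fulkerson [3]), it remains to show that the size of every arc set is at most the sum of its ranks in the two graphic matroids. Considering its components separately, we need
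$$|E(X)|\le 2|X|-1-\max\{1,|X\cap N|\}\qquad\text{for } X\subseteq V(\Gamma'),\ |X|\ge2,$$
where $E(X)$ is the set of arcs spanned by $X$.

By $(\ast)$, we have $|E(X)|\le2|X|-3$ whenever $2\le|X|<d$. This settles the case $|X\cap N|\le2$. If $|X\cap N|=3$ and $X\ne V(\Gamma')$, apply the same bound to $X\cup\{v\}$. If $|X\cap N|=3$ and $X=V(\Gamma')$, then $|E(X)|=2d-6=2|X|-4$. □

We now define the *standard extension*, which our processes use by default. Its coins are independent of all earlier choices.

- *$S$ is a cycle cut.* If $S$ is open, send the unit across the inner links along one uniformly random rail. Otherwise give the inner arcs value zero. If $S$ is idle, also choose one of $S_1,S_p$ uniformly and declare all other children loose.
- *$S$ is a degree cut.* If $S$ is busy, choose an inner arc $e$ uniformly, choose one of the two trees of Lemma 3.2(c) uniformly, and route the unit along that tree. If $S$ is idle, give the inner arcs value zero and declare one uniformly random child loose.

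These are extensions. In an open cycle cut, all children are busy and every link keeps a zero arc. In any other cycle cut, an unsplit child joins the two rails. For degree cuts, use the second tree or Lemma 3.2(b).

The conditional mean of the standard extension is a linear function $\Lambda_S$ of the values on $\delta(S)$. For a cycle cut, $\Lambda_S$ divides the net flow through $L_0$ equally between the two arcs of each inner link. For a degree cut, it is the average of the flows on the trees that can be chosen. These descriptions define $\Lambda_S$ for all real vectors on $\delta(S)$ with no net flow into $S$.

For a circulation $w$ on $G$, define its *excess* at $S$ by
$$D_S(w)=w|_{\Gamma_S}-\Lambda_S(w|_{\delta(S)}).$$
This is a circulation on $\Gamma_S$, and it is linear in $w$. Standard extensions contribute zero to $\mathbb E D_S(z)$. By induction from the top, $\mathbb Ez=-\epsilon\mathbf 1$ follows once we have
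$$\mathbb E z|_{\delta(v_0)}=-\epsilon\mathbf 1\quad\text{and}\quad \mathbb E D_S(z)=-\epsilon D_S(\mathbf 1)\ \text{ for every nonsingleton critical } S.\tag{1}$$

For a cycle cut, $D_S(\mathbf 1)$ is the all-ones vector if $S$ is two-way, and zero otherwise.

For a degree cut with at most $m$ children, each tree flow for the boundary vector $\mathbf 1$ has entries of absolute value at most 2. Each arc lies in the chosen tree with probability $\frac12$, so the entries of $D_S(\mathbf 1)$ lie in $[0,2]$. Hence $D_S(\mathbf 1)$ is a nonnegative combination of directed cycles whose coefficients total at most $2m$. Lemma 3.1 then gives
$$D_S(\mathbf 1)=\sum_C\lambda_C\,C,\qquad \lambda_C\ge0,\qquad \sum_C\lambda_C\le2m^2,\tag{2}$$
where $C$ ranges over removable oriented cycles of $\Gamma_S$.

To achieve (1) we must sometimes depart from the standard extension. The next lemma shows that the traffic caused by rare departures does not accumulate, however deep the hierarchy is.

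The *default state* of the top is idle, and loose if the top is a cycle cut. A cycle cut is *free* if it is the top in its default state, or if it was declared loose by a standard extension of its parent.

**Lemma 3.3.** *Let $0<\beta\le\frac1{12}$. If there are degree cuts, assume that each has at most $m$ children and that $\beta\le\frac1{40m}$. Suppose that the top has its default state with probability at least $1-\beta$. Suppose also that every proper ancestor of a critical set $S$ uses the standard extension outside an event of probability at most $\beta$. Then $S$ is idle with probability at least $\frac12$. If $S$ is a cycle cut, it is free with probability at least $\beta$.*

*Proof.* Put $u(a)=\Pr[z_a\ne0]$. We prove from the top down that $u(a)\le\frac14$ on $\delta(v_0)$ and on the inner arcs of every proper ancestor $T$ of $S$. The bound on $\delta(v_0)$ is immediate. If the bound holds on $\delta(T)$, then
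$$\Pr[T\text{ is busy}]=\tfrac12\sum_{a\in\delta(T)}u(a)\le\tfrac12.\tag{3}$$

Let $a$ be an inner arc of a degree cut $T$. The standard extension uses $a$ only if $T$ is busy and $a$ is in the chosen tree. Given the choice of $e$, this has probability at most $\frac14$. If $e=a$, the tree path must also end at the leaf incident with $a$. That requires one particular arc of $\delta(T)$ to be nonzero, so the probability is then at most $\frac18$. There are fewer than $2m$ choices of $e$, and hence
$$u(a)\le\frac14-\frac1{16m}+\beta\le\frac14.\tag{4}$$

Now let $a$ be an inner arc of a cycle cut $T$, and let $\omega(T)$ be the probability that $T$ is open. Then $u(a)\le\frac12\omega(T)+\beta$, so it suffices to show that $\omega(T)\le\frac12-2\beta$. There are three cases.

- $T$ is the top, or is a child of a cycle cut other than the first or last. Neither the default state nor a standard extension opens $T$. So $\omega(T)\le\beta$.
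- $T$ is an end child of a cycle cut $P$, say the first. Let $\{b,b'\}$ be the link $L_0$ of $P$. The standard extension of $P$ opens $T$ with probability at most
$$\tfrac12\omega(P)+\Pr[z_b\ne0,\ z_{b'}\ne0]=\tfrac12\big(u(b)+u(b')\big)\le\tfrac14.$$
So $\omega(T)\le\frac14+\beta\le\frac12-2\beta$.
- $T$ is a child of a degree cut. At least three arcs of $\delta(T)$ satisfy (4). The equality in (3) gives $\omega(T)\le\frac12-\frac3{32m}+\frac32\beta\le\frac12-2\beta$.

Thus (3) holds for $S$ and all its ancestors. Finally, let $S$ be a cycle cut other than the top. Its parent is idle and uses the standard extension with probability at least $\frac12-\beta$. The parent then declares $S$ loose with probability at least $\frac12$ if it is a cycle cut, and at least $\frac1m$ if it is a degree cut. Both products are at least $\beta$. □

In a free two-way cycle cut we may delete both arcs of one inner link. This will treat the heavy links, of which there are few. To treat all light links at once, we need the cycle cut to be open.

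There are three ways to divide the four arcs of $\delta(S)$ into two pairs. A busy state *belongs to* the pairing in which its nonzero arcs form a pair. The grazed states of a cycle cut belong to one pairing, and its open states to the other two.

Call a distribution on the states of a cycle cut *balanced* if it is invariant under a change of sign and, for some $\sigma\in[0,\frac13]$,

- the set is grazed with probability $\sigma$ and loose with probability $\frac13-\sigma$;
- the two open pairings have probabilities $\sigma$ and $\frac23-\sigma$, in some order.

In particular, the set is open with probability $\frac23$.

**Lemma 3.4.** *If the state of a cycle cut $S$ has a balanced distribution, there is a random extension under which every cycle cut child has a balanced distribution. The joint distribution of the state and the extension is invariant under a change of sign.*

*Proof.* If $S$ is grazed, give the inner arcs value zero. If $S$ is loose, send a unit around the two arcs of $L_1$ in a uniformly random direction, and give the other inner arcs value zero. In both cases declare all idle children loose.

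In the first case, the busy end child joins the two rails. In the second, $S_1$ forms one component, and $S_2$ joins the remaining parts of the rails into another. So both rules give extensions.

Let $s_0$ and $s_p$ be the probabilities that $S$ is grazed at $L_0$ and at $L_p$, and put $f=\frac13-\sigma$. The probability that $S$ is not open and $S_i$ is busy is
$$\sigma_i=s_0[i=1]+s_p[i=p]+f[i\le2],$$
where brackets denote indicators. We have $\sigma_i\le\frac13$ and $\sum_i\sigma_i=\sigma+2f=\frac23-\sigma$.

If $S$ is open, we route the unit through one arc of each link. Every such route is an extension. A route is determined by the set $I$ of indices $i$ for which it stays on its rail at $S_i$; at the other children it changes rails. The only constraint on $I$ is the parity of $|I|$. This parity is odd for one open pairing and even for the other. We choose $I$, independently of the direction of the unit, so that
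$$\Pr[S\text{ is open and } i\in I]=\sigma_i\qquad\text{for all } i.$$

If the odd pairing has probability $\frac23-\sigma$, divide this probability into parts $\sigma_i$ and take $I=\{i\}$ on the $i$th part. On the even pairing take $I=\varnothing$.

Otherwise the odd pairing has probability $\sigma=s_0+s_p$. Take $I=\{1\}$ on a part of probability $s_0$, and $I=\{p\}$ on the rest. The even pairing has probability $\frac23-\sigma\ge f$. Take $I=\{1,2\}$ on a part of probability $f$, and $I=\varnothing$ on the rest.

A cycle cut child $S_i$ is now grazed with probability $\sigma_i$ and loose with probability $\frac13-\sigma_i$. Its state belongs to the open pairing $\{L_{i-1},L_i\}$ with probability $\sigma_i$, and to the other open pairing with probability $\frac23-\sigma_i$. All the rules are symmetric under a change of sign. □

A *head* is a cycle cut that is the top or a child of a degree cut. Every cycle cut has a unique head, which is reached by moving up the hierarchy through cycle cuts.

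To *seed* a head on an event means to give it a state that is balanced conditional on that event, to draw an independent uniform $J\in\{1,\dots,k\}$, and to mark the head as *guided*. A guided set is not considered free. A guided set $S$ uses the extension of Lemma 3.4 and then proceeds as follows.

- If $\operatorname{rank}(S)\ne J$, all its cycle cut children are guided, with the same $J$.
- If $\operatorname{rank}(S)=J$, only its heavy cycle cut children are guided. Furthermore, if $S$ is two-way and open, then in each light link we move the unit to the arc that points against its direction of travel.

After this modification there is still one nonzero arc in each link, so we still have an extension.

**Lemma 3.5.** *Assume that all ranks are at most $k$, and that the head of a cycle cut $S$ is seeded on an event of probability $\gamma$. The event that $S$ is guided contributes $-\gamma/(3k)$ to $\mathbb ED_S(z)$ on every arc of a light link if $S$ is two-way. In all other cases it contributes zero.*

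*Proof.* Condition on the seeding event and on $J$. This determines which sets with this head are guided. The modification changes no arc incident with a heavy child. By Lemma 3.4, every guided set therefore has a balanced state. By sign symmetry, the unmodified extensions contribute zero to the expected excess. This remains true if we condition on whether $S$ is open.

Suppose that $S$ is two-way and has a light link. Then $1\le\operatorname{rank}(S)\le k$. If $J=\operatorname{rank}(S)$, then $S$ is guided, because ranks do not increase down the hierarchy and so the path to $S$ leaves every proper ancestor of rank $J$ through a heavy child. Hence the modification is made at $S$ with probability $\gamma\cdot\frac1k\cdot\frac23$.

When it is made, a light link has value $0$ on the arc pointing along the flow and $-1$ on the other. The map $\Lambda_S$ assigns these arcs $\frac12$ and $-\frac12$. The excess is thus $-\frac12$ on both. □

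*Proof of Theorem 1.2.* We first describe a process with parameters $\alpha,\gamma\ge0$. At each set it uses pairwise disjoint events of prescribed probabilities, which we select with additional independent coins.

1. *The top.* With probability $2\alpha$, put $-1$ on one uniformly random entering arc and one uniformly random leaving arc. If the top is a cycle cut, seed it with probability $\gamma$. Otherwise use the default state.
2. *A cycle cut $S$.* If $S$ is guided, follow the rule above. If $S$ is two-way, then for each heavy link select an event of probability $\alpha$ on which $S$ is free. On this event put $-1$ on both arcs of that link and zero on the other inner arcs.
3. *A degree cut $S$.* Select the following events, on all of which $S$ is idle. For each $C$ in (2), use the extension $-C$ with probability $\alpha\lambda_C$. For each cycle cut child $Y$, seed $Y$ with probability $\gamma$ by choosing uniformly among three extensions: $C_Y$, $-C_Y$, and zero with $Y$ loose.
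4. In all remaining cases use the standard extension.

The deletion in step 2 is an extension because $S$ is loose. Step 3 uses extensions by Lemma 3.2 and the removability of the cycles. Its seeding gives $Y$ a balanced distribution with $\sigma=0$, and contributes zero to $\mathbb ED_S(z)$.

Provided that the required events can be selected, the process has the following properties.

- $\mathbb Ez=-\alpha$ on every arc of $\delta(v_0)$.
- At a degree cut, $\mathbb ED_S(z)=-\alpha D_S(\mathbf 1)$.
- At a two-way cycle cut, $\mathbb ED_S(z)$ is $-\alpha$ on heavy links and $-\gamma/(3k)$ on light links.
- At any other cycle cut, $\mathbb ED_S(z)=0$.

The probability of a nondefault state at the top, or of a nonstandard extension at a given cycle cut, is at most $2q\alpha+\gamma$. At a degree cut the corresponding bound is $2m^2\alpha+m\gamma$. If the relevant bounds are at most a value $\beta$ allowed in Lemma 3.3, then that lemma shows, by induction from the top, that the events can be selected.

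For (ii), take
$$\beta=\frac1{40m},\qquad \alpha=\epsilon=\frac1{120m^2(k+q+m)},\qquad\gamma=3k\epsilon.$$
Both bounds are at most $3m(k+q+m)\epsilon=\beta$. Thus (1) holds, and Lemma 2.1 applies.

For (i), there are no degree cuts, and we mix two processes. The first has $\alpha=0$ and $\gamma=1$; it requires no free sets and so does not need Lemma 3.3. The second has $\alpha=1/(24q)$ and $\gamma=0$; it exists by Lemma 3.3 with $\beta=\frac1{12}$.

Put $\epsilon=1/(3k+24q)$. Run the first process with probability $3k\epsilon$ and the second with probability $24q\epsilon$. The mixture satisfies (1), and Lemma 2.1 applies again. □

The hypothesis $n\le q^{k+1}$ was used only to bound the ranks. Consequently, if a cycle cut point has ratio greater than $2-2/(3k+24q)$, its hierarchy contains a subdivision of the complete $q$-ary tree of depth $k+1$. In this class, both the long ladders and the deep recursion of [2] are forced.

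## 4. Matching instances.

We recall the digraphs $G_k$ of Charikar et al. [2]. Fix $r\ge3$. The digraph $G_1$ is a bidirected path with $r+2$ vertices and unit costs, whose ends are its source and sink. For $k\ge2$, take $r$ copies of $G_{k-1}$, with sources $u_i$ and sinks $v_i$, and a new source $s$ and sink $t$. Then $G_k$ is obtained by adding the directed paths $s,u_1,\dots,u_r,t$ and $t,v_r,\dots,v_1,s$, whose arcs cost $r^{k-1}$. It has at most $2r^k$ vertices and total cost $2k(r+1)r^{k-1}$.

An *$(s,t)$-Eulerian subdigraph* is a multiset of arcs that becomes spanning, connected, and Eulerian when $s$ and $t$ are identified. Let $\Delta$ be its outdegree minus its indegree at $s$, and put $B_k=(2r-2)kr^{k-1}$. Lemma 3.1 of [2] states that its cost is at least $B_k$ if $\Delta=0$, and at least $B_k-(r-3)r^{k-1}$ if $\Delta\ne0$.

**Lemma 4.1.** *For $k\ge2$, every $(s,t)$-Eulerian subdigraph of $G_k$ with $|\Delta|\ne1$ costs at least $B_k$.*

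*Proof.* We may assume $|\Delta|\ge2$. The arcs of cost $r^{k-1}$ form $r+1$ opposite pairs, and the two multiplicities in each pair differ by $|\Delta|$. Let $y_0,\dots,y_r$ be the smaller multiplicities.

The restriction to the $i$th copy of $G_{k-1}$ is $(u_i,v_i)$-Eulerian, and its imbalance is nonzero only if $y_{i-1}\ne y_i$. If $l$ copies have nonzero imbalance, it follows that $2\sum_iy_i\ge l$. The cost is therefore at least
$$(2r+2+l)r^{k-1}+rB_{k-1}-l(r-3)r^{k-2}\ \ge\ (2r-2)r^{k-1}+rB_{k-1}=B_k.\qquad\square$$

Let $W_k$ consist of three copies of $G_k$, a directed triangle on their sources, and a directed triangle on their sinks. The six new arcs have cost zero.

**Lemma 4.2.** *For $k\ge2$ and $r\ge3$, the vector $x$ equal to $\frac12$ on the arcs of $W_k$ is a feasible cycle cut point on at most $6r^k$ vertices, and*
$$\rho(x)\ge\frac{r-1}{r+1}\Big(2-\frac2{3k}\Big).$$

*Proof.* Every vertex has indegree and outdegree 2. By repeatedly merging two vertices joined by exactly two arcs, we can reduce each copy of $G_k$ to one vertex, and then reduce $W_k$ to two vertices joined by four arcs.

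Undoing such a merge preserves 4-edge-connectivity. Indeed, if a cut separates the two vertices, then moving one of them across does not enlarge it, and if that vertex is alone on its side the cut has four arcs. So $x$ is feasible.

Merge the last two vertices as well. For any partition of $V$ into at least two classes, the first merge that involves different classes exhibits two arcs between the same two classes. Thus no graph $\Gamma_S^+$ is simple, and there is no degree cut. The same argument shows that the points of [2] are cycle cut points.

Let $c$ be the shortest-path metric of $W_k$. A tour yields a spanning closed walk in $W_k$ of the same cost. This walk restricts to an $(s,t)$-Eulerian subdigraph in each of the three copies. The three values of $\Delta$ sum to zero, so they are not all $\pm1$. By Lemma 4.1,
$$ATSP(c)\ge3B_k-2(r-3)r^{k-1}\ge(6k-2)(r-1)r^{k-1}.$$
On the other hand, $c\cdot x\le3k(r+1)r^{k-1}$. □

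Theorem 1.2 and Lemma 4.2 together give Theorem 1.1, which we restate along with its extension to bounded degree cuts.

**Theorem 4.1.** *The largest ratio of a half-integral cycle cut point on at most $n$ vertices is $2-(\frac23+o(1))\ln\ln n/\ln n$. For each fixed $m$, the largest ratio of a half-integral point on at most $n$ vertices whose degree cuts have at most $m$ children is $2-\Theta(\ln\ln n/\ln n)$.*

*Proof.* For the upper bounds, apply Theorem 1.2 with $q=\lceil\ln n/(\ln\ln n)^2\rceil$ and $k=\lfloor\ln n/\ln q\rfloor$. Then $k=(1+o(1))\ln n/\ln\ln n$ and $q=o(k)$.

For the lower bounds, apply Lemma 4.2 with $r=\lceil k\ln k\rceil$ and with $k$ as large as $6r^k\le n$ permits. Again $k=(1+o(1))\ln n/\ln\ln n$, and $(r-1)/(r+1)=1-o(1/k)$. □
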